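# Merging Reference Solutions for Safe Pattern Pruning: The Ideal Rule Is NP-Hard but Easy to Beat

Claude

*Autonomous unpublished manuscript*

## Summary

Safe pattern pruning (SPP) removes subtrees of patterns from a sparse prediction model by means of a ball that contains the dual optimal solution. Model selection supplies several reference solutions, and hence several GAP safe balls. We ask whether these balls can be merged into one without losing the power of their intersection. For any number of references obtained by the usual dual scaling, and for each feature norm, we construct one safe ball that screens every feature of that norm screened by the intersection. This yields a pruning rule that costs $O(s\log s)$ at a node of support size $s$ and prunes whenever the ideal rule for the intersection does. The ideal rule itself is NP-hard, already for two neighboring solutions on an Elastic Net grid. We also give a variant that is nearly optimal for any family of safe balls, and show that the saving in visited nodes can be exponential.

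## Keywords

Predictive pattern mining, Safe screening, Model selection, Intersection of balls, Computational complexity

## Introduction

Prediction models for sets, graphs and sequences often use the occurrence of substructures, called patterns, as features. There are too many patterns to examine individually, so they are arranged in a tree. Safe pattern pruning (Nakagawa et al., 2016) certifies that a whole subtree has zero coefficients. The certificate comes from the GAP ball (Fercoq et al., 2015; Ndiaye et al., 2017) of an approximate solution, called a reference solution.

Yoshida et al. (2023) observed that hyperparameter search and cross-validation provide two references for the same problem. They derived the exact screening test for the intersection of the two GAP balls. For pruning, they use the balls separately and conjecture that the joint condition has no closed form. They also expect screening with three or more references to become very complicated.

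Three other lines of work are relevant. The first improves the region obtained from one reference. The RYU ball (Tran et al., 2023) lies inside the GAP ball and has at most half its squared radius. For least squares, dome-shaped regions are also available (Yamada and Yamada, 2021; Tran et al., 2022).

The second line combines regions. Ogawa et al. (2014) gave a two-ball test for support vector machines, and Xiang et al. (2014) describe tests that enclose a dome in a ball. Enclosing an intersection of balls by averaging their inequalities is studied by Beck (2007) and used in optimization by Bubeck et al. (2015). Xia et al. (2019) analyze its quality, with a rounding step that uses balls enlarged by $\sqrt2$. Ordinarily, passing to an enclosing ball loses screening power.

The third line is subgroup discovery. There, the best bound obtainable from the support of a node is called a tight optimistic estimate (Grosskreutz et al., 2008), and many such bounds are computed by ordering the instances (Lemmerich et al., 2016).

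In this paper we ask: **can many references be replaced by one ball with no loss?** We borrow the RYU ball, the averaging of balls and the ordering of instances from the works above. Our main contribution is a choice of weights for which the loss from averaging never exceeds the gain of the RYU ball over the GAP ball, however many references there are. Screening with many references therefore needs only an ordinary ball test.

We also prove that exact two-reference pruning is NP-hard, which confirms a precise version of the conjecture of Yoshida et al. Our rule avoids this hardness by pruning a superset of the nodes.

## Results

### Notations

Let $[n]=\{1,\dots,n\}$ with $n\ge2$, and let $\|\cdot\|$ be the Euclidean norm. Put $H=\{\alpha\in\mathbb R^n:\mathbf 1^\top\alpha=0\}$, and let $\Pi$ be the orthogonal projection onto $H$. All balls are taken within $H$: for $c\in H$, we write $B(c,\rho)=\{\alpha\in H:\|\alpha-c\|\le\rho\}$.

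The indicator vector of $T\subseteq[n]$ is $\mathbf 1_T$. If $|T|=m$, then
$$\|\Pi\mathbf 1_T\|=\sigma_m:=\sqrt{m(1-m/n)} .$$
The sum of the $m$ largest entries of $c$ with indices in $S$ is denoted by $\operatorname{top}_m(c;S)$.

### Problem Setup: Pruning with Several References

Each pattern $j$ has a support $S_j\subseteq[n]$, and $\mathbf 1_{S_j}$ is the $j$-th column of $X$. The support of a descendant in the tree is a subset of the support of its ancestor. The primal and dual objectives are
$$P(\beta,\beta_0)=L(X\beta+\beta_0\mathbf 1)+\Omega(\beta),\qquad D(\alpha)=-L^*(-\alpha)-\Omega^*(X^\top\alpha)\quad(\alpha\in H).$$
Here $L$ is convex with $\gamma$-Lipschitz gradient, and $\Omega(\beta)=\lambda(\|\beta\|_1+\frac\kappa2\|\beta\|^2)$ with $\lambda>0$ and $\kappa\ge0$.

We assume that $P$ has a minimizer. The dual solution $\alpha^*$ is then unique, and $|\mathbf 1_{S_j}^\top\alpha^*|<\lambda$ implies $\beta_j^*=0$. A set containing $\alpha^*$ is called *safe*.

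We are given $K$ feasible references $(\beta^{(k)},\beta_0^{(k)},\alpha_k)$. Define
$$r_k^2=2\gamma\bigl(P(\beta^{(k)},\beta^{(k)}_0)-D(\alpha_k)\bigr),\qquad a_k=-\Pi\nabla L(X\beta^{(k)}+\beta_0^{(k)}\mathbf 1).$$
The intersection of the GAP balls is the safe region
$$G=\bigcap_{k\in[K]}B(\alpha_k,r_k).$$

**Definition 1 (Dual scaling).** The references are *dual scaled* if $\alpha_k=\theta_ka_k$ with $\theta_k\in[0,1]$ for every $k$.

This is the standard way to obtain a dual point: shrink the negative gradient until it is feasible (Ndiaye et al., 2017). If $\kappa>0$ and the intercept of the reference is optimal, then $\theta_k=1$ is feasible.

**Definition 2 (Ideal pruning score).** For a compact safe region $C$ and a nonempty support $S$, let
$$V_C(S)=\max_{T\subseteq S}\ \max_{\alpha\in C}|\mathbf 1_T^\top\alpha| .$$
The *ideal rule* for $C$ prunes a node with support $S$ when $V_C(S)<\lambda$.

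This is the smallest bound on the screening scores of all possible descendants that uses only $S$ and $C$. In particular, the two-reference pruning score of Yoshida et al. is at least $V_G(S)$.

### Safe Balls and Their Mixtures

**Lemma 1 (RYU ball; Tran et al., 2023, Theorem 4.1).** For every feasible reference,
$$\|\alpha^*-\alpha_k\|^2+\|\alpha^*-a_k\|^2\le r_k^2 .$$
Equivalently, $B(c_k,\rho_k)$ is safe, where
$$c_k=\tfrac12(a_k+\alpha_k),\qquad \rho_k^2=\tfrac12r_k^2-\tfrac14\|a_k-\alpha_k\|^2 .$$

The cited theorem, applied with the intercept as an unpenalized coordinate, has the uncentered negative gradient in place of $a_k$. Since $\alpha^*\in H$, applying $\Pi$ can only reduce the distance to it.

We may append any other safe balls, obtaining a family $B(c_l,\rho_l)$, $l\in[N]$, with $N\ge K$. For example, one may apply Lemma 1 to all $K^2$ pairs of a primal and a dual reference. Let $R$ be the intersection of the family, so that $R\subseteq G$.

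For $t$ in the probability simplex of $\mathbb R^N$, define
$$c(t)=\sum_lt_lc_l,\qquad \rho(t)^2=\|c(t)\|^2+\sum_lt_l(\rho_l^2-\|c_l\|^2).$$
Expanding the squares gives
$$\|\alpha-c(t)\|^2-\rho(t)^2=\sum_lt_l\bigl(\|\alpha-c_l\|^2-\rho_l^2\bigr).\tag{1}$$
Hence $\rho(t)^2\ge0$, and the *mixture* $B(c(t),\rho(t))$ contains $R$. Every mixture is therefore safe.

### Merging Any Number of References

For $\eta\in[0,1]$, let
$$\psi(\eta)=\min_t\ \{\rho(t)+\eta\|c(t)\|\},\tag{2}$$
and let $B_\eta$ be the mixture given by any minimizer. The function $\psi$ is continuous and nondecreasing.

For $\tau>0$ with $\tau\neq\psi(1)$, define $\eta(\tau)$ as follows. It is $0$ if $\tau\le\psi(0)$, and $1$ if $\tau>\psi(1)$. Otherwise it is any solution of $\psi(\eta)=\tau$.

**Theorem 1 (Lossless merging).** Suppose that the references are dual scaled.

(a) If every $\theta_k=1$, then $\alpha^*\in B_0\subseteq G$.

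(b) In general, let $\tau>0$, $\tau\ne\psi(1)$ and $B(c,\rho)=B_{\eta(\tau)}$. For every unit vector $x\in H$,
$$\max_{\alpha\in G}|x^\top\alpha|<\tau\quad\Longrightarrow\quad|x^\top c|+\rho<\tau\quad\Longrightarrow\quad|x^\top\alpha^*|<\tau .$$

Note S1 contains the proof. Taking $\tau=\lambda/\sigma$ shows that one ball screens every feature of centered norm $\sigma$ that $G$ screens. The theorem does not require $X$ to be binary. For an ordinary Lasso with standardized columns, one ball replaces the intersection for all features.

The excluded value $\tau=\psi(1)$ is harmless. Only finitely many strict inequalities are tested, so any sufficiently close smaller value of $\tau$ serves. We use this convention below.

Problem (2) can be solved as a convex program in $N$ variables (Note S2), and $\eta(\tau)$ is found by bisection. In case (a), with $N=K=2$ and $\alpha_1\neq\alpha_2$, the weight $t_1$ is simply
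$$\frac12+\frac{r_2^2-r_1^2}{4\|\alpha_1-\alpha_2\|^2}$$
clipped to $[0,1]$. This case is available on the two-dimensional grid of Yoshida et al., where a second reference occurs only when $\kappa>0$.

*Remark.* Dual scaling cannot be omitted. Take $L(z)=\frac12\|y-z\|^2$, $n=4$, $\lambda=1$ and $\kappa=0$, with two items whose supports are $\{1,2\}$ and $\{1,3\}$. Their centered columns $x_1,x_2$ are orthonormal. Let $y=0.99(x_1+x_2)$, let both primal references be zero, and let $\alpha_k=y-x_k/2$. Then $G$ screens both items. A mixture of the two RYU balls gives item $k$ the score $0.99+(\|t\|-t_k)/4$, which exceeds $1$ for the item with $t_k\le1/2$.

### Safe Pattern Pruning with Merged References

The centered norm of a pattern depends only on its support size. For each $m<n$ we therefore prepare the ball
$$B(c^{(m)},\rho^{(m)})=B_{\eta(\lambda/\sigma_m)} .$$
For $m=n$, any safe ball will do. This table is shared by the whole tree and can be filled on demand. If every $\theta_k=1$, the single ball $B_0$ serves for all sizes.

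Algorithm 1 in Note S5 performs a binary search over the possible sizes of a descendant. Each ball that it consults either stops the search or certifies half of the remaining sizes.

**Theorem 2 (Merged pruning rule).** Given a table of safe balls, Algorithm 1 takes $O(|S|\log(|S|+1))$ arithmetic operations. If it prunes a node, all coefficients in that subtree are zero at the optimum. With dual scaled references and the table above, it prunes whenever $V_G(S)<\lambda$.

The cost per node does not depend on $K$. An inexact solution of (2) can affect the power of the rule, but not its safety.

Choosing the weights separately at each node gives the stronger score
$$W(S)=\max_{\varsigma=\pm1}\ \max_{1\le m\le|S|}\ \min_t\ \{\operatorname{top}_m(\varsigma c(t);S)+\rho(t)\sigma_m\}.$$
It nearly matches the ideal score even for the smaller region $R$.

**Theorem 3 (Near optimality).** Let $q=\dim\operatorname{span}\{c_1,\dots,c_N\}$. For arbitrary feasible references,
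$$V_R(S)\le W(S)\le V_R(S)+\tfrac12\sqrt{q+1}\;\psi(0),$$
and $W(S)\le V_{B(c_l,\rho_l)}(S)$ for every $l$. For dual scaled references, also $W(S)\le V_G(S)$.

Given rational centers and squared radii, a number in $[W(S),W(S)+\varepsilon]$ can be computed in time polynomial in the input length and $\log(1/\varepsilon)$.

Both theorems are proved in Note S2. For dual scaled references, $q\le K$ even when all $K^2$ RYU balls are used. The additive loss then has no growing factor in $|S|$, whereas the radius term of any mixture is at least $\sigma_m\psi(0)$.

### Comparison with the Ideal Rule

For one ball, the ideal score is found by sorting. For two balls it is intractable, even with the references that a grid search produces.

**Theorem 4 (Hardness of ideal pruning).** Consider itemset regression with squared loss at $(\lambda,\kappa)=(1,2)$. Let the references be the exact optimal solutions at $(1+\Delta,2)$ and $(1,0)$, where $\Delta>0$ is part of the input, with their residuals as dual points. Deciding whether $V_G(S)\ge\lambda$ at a given node is NP-hard. The same holds for $V_R(S)$ with $N=2$.

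The reduction is in Note S3. It leaves a margin of polynomially many bits. Unless P = NP, it therefore excludes any formula for these scores that can be evaluated to a requested number of bits in polynomial time. Yet $W$, which lies between them, can be evaluated in this way.

Finally, merging can be exponentially better than the ideal rule for $G$ and the best single-pair regions together. For squared loss and $\kappa=0$, the Hölder dome of a pair $(\beta,\tilde\alpha)$ is the ball with diameter $[y,\tilde\alpha]$ cut by $\alpha^\top X\beta\le\lambda\|\beta\|_1$ (Yamada and Yamada, 2021; Tran et al., 2022).

**Proposition 5 (Exponential saving).** For all integers $s\ge K\ge11$, there is an itemset Lasso problem with $n=2K+2s$ instances and $K$ dual scaled references on which Algorithm 1 visits at most $n$ nodes. At least $2^{s-1}$ nodes are visited if one simultaneously applies the ideal rules for $G$, for each of the $K^2$ RYU balls, and for each of the $K^2$ Hölder domes.

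The construction is in Note S4.

## Discussion

Several references can be handled outside the tree search. After they are merged, screening is a ball test and pruning takes nearly linear time per node. The resulting rule is at least as strong as the ideal rule for the intersection of the GAP balls, although that rule is NP-hard.

The results have three limits. First, the hardness comes from Subset Sum, so it concerns exact or high-precision evaluation. Second, for dual points not obtained by scaling, Theorem 3 gives only the comparisons with $R$ and with the individual balls. Third, we have run no experiments. Proposition 5 is a constructed example, and the running time gained on real data remains to be measured.

## Supplemental information

- Note S1. Proof of Theorem 1
- Note S2. Proofs of Theorems 2 and 3
- Note S3. Proof of Theorem 4
- Note S4. Proof of Proposition 5
- Note S5. Algorithm

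## References

- Beck, A. (2007). On the convexity of a class of quadratic mappings and its application to the problem of finding the smallest ball enclosing a given intersection of balls. *J. Global Optim.* 39, 113–126.
- Bubeck, S., Lee, Y. T., and Singh, M. (2015). A geometric alternative to Nesterov's accelerated gradient descent. arXiv:1506.08187.
- Fercoq, O., Gramfort, A., and Salmon, J. (2015). Mind the duality gap: safer rules for the Lasso. *ICML*.
- Garey, M. R., and Johnson, D. S. (1979). *Computers and Intractability*. Freeman.
- Grosskreutz, H., Rüping, S., and Wrobel, S. (2008). Tight optimistic estimates for fast subgroup discovery. *ECML PKDD*.
- Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.
- Lemmerich, F., Atzmueller, M., and Puppe, F. (2016). Fast exhaustive subgroup discovery with numerical target concepts. *Data Min. Knowl. Discov.* 30.
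- Nakagawa, K., Suzumura, S., Karasuyama, M., Tsuda, K., and Takeuchi, I. (2016). Safe pattern pruning: an efficient approach for predictive pattern mining. *KDD*.
- Ndiaye, E., Fercoq, O., Gramfort, A., and Salmon, J. (2017). Gap Safe screening rules for sparsity enforcing penalties. *JMLR* 18.
- Ogawa, K., Suzuki, Y., Suzumura, S., and Takeuchi, I. (2014). Safe sample screening for support vector machines. arXiv:1401.6740.
- Tran, T.-L., Elvira, C., Dang, H.-P., and Herzet, C. (2022). Beyond GAP screening for Lasso by exploiting new dual cutting half-spaces. arXiv:2203.00987.
- Tran, T.-L., Elvira, C., Dang, H.-P., and Herzet, C. (2023). One to beat them all: "RYU", a unifying framework for the construction of safe balls. arXiv:2312.00640.
- Udell, M., and Boyd, S. (2014). Bounding duality gap for separable problems with linear constraints. arXiv:1410.4158.
- Xia, Y., Yang, M., and Wang, S. (2019). Chebyshev center of the intersection of balls: complexity, relaxation and approximation. arXiv:1901.07645.
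- Xiang, Z. J., Wang, Y., and Ramadge, P. J. (2014). Screening tests for Lasso problems. arXiv:1405.4897.
- Yamada, H., and Yamada, M. (2021). Dynamic Sasvi: strong safe screening for norm-regularized least squares. *NeurIPS*.
- Yoshida, T., Hanada, H., Nakagawa, K., Taji, K., Tsuda, K., and Takeuchi, I. (2023). Efficient model selection for predictive pattern mining model by safe pattern pruning. arXiv:2306.13561.

## Note S1: Proof of Theorem 1

We use two lemmas. The first extracts a point $p$ and a slack $\zeta$ from optimal weights. The second turns this slack into points of $G$.

**Lemma 2.** Let $Z\subseteq B(0,1)$ be nonempty, compact and convex, and put $h_Z(c)=\max_{g\in Z}g^\top c$. Let $t$ minimize $h_Z(c(t))+\rho(t)$, and write $c=c(t)$, $\rho=\rho(t)$. Then some $g\in Z$ satisfies $g^\top c=h_Z(c)$ and
$$\rho_l^2\ge\rho^2+\|c_l-c\|^2-2\rho\,g^\top(c_l-c)\qquad(l\in[N]).\tag{3}$$
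With $p=c+\rho g$ and $\zeta=\rho\sqrt{1-\|g\|^2}$, this is equivalent to
$$\|p-c_l\|^2+\zeta^2\le\rho_l^2\qquad(l\in[N]).\tag{4}$$

*Proof.* The equivalence follows by expanding the square. Let $Z_c=\{g\in Z:g^\top c=h_Z(c)\}$. If $\rho=0$, then $c=\alpha^*$ and any $g\in Z_c$ works.

Suppose $\rho>0$. The derivative of $\rho(\cdot)^2$ at $t$ along the segment to the $l$-th vertex is $\rho_l^2-\rho^2-\|c_l-c\|^2$. The directional derivative of $h_Z$ at $c$ is $h_{Z_c}$. Optimality therefore gives, for every $t'$ in the simplex,
$$\max_{g\in Z_c}\sum_lt'_l\left[g^\top(c_l-c)+\frac{\rho_l^2-\rho^2-\|c_l-c\|^2}{2\rho}\right]\ge0 .$$
The sum is affine in each of $g$ and $t'$, and both range over compact convex sets. By the minimax theorem, one $g\in Z_c$ makes every bracket nonnegative. This is (3). ∎

**Lemma 3.** Let the references be dual scaled, let $p\in H$ and $\zeta\ge0$ satisfy (4), and let $\alpha\in B(p,\zeta)$. If every $\theta_k=1$, or if $\|\alpha\|^2\le\|p\|^2+\zeta^2$, then $\alpha\in G$.

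*Proof.* For $k\in[K]$, the parallelogram identity turns (4) into
$$\|p-\alpha_k\|^2+\|p-a_k\|^2+2\zeta^2\le r_k^2 .\tag{5}$$
Put $v=\alpha-p$. Since $\alpha_k=\theta_ka_k$,
$$\|\alpha-\alpha_k\|^2-\|p-\alpha_k\|^2=\theta_k\bigl[\|v\|^2+2v^\top(p-a_k)\bigr]+(1-\theta_k)\bigl[\|\alpha\|^2-\|p\|^2\bigr].$$
The first bracket is at most $2\zeta^2+\|p-a_k\|^2$. The second either has coefficient zero or is at most $\zeta^2$. The right side is thus at most $2\zeta^2+\|p-a_k\|^2$, and (5) gives $\|\alpha-\alpha_k\|\le r_k$. ∎

*Proof of Theorem 1(a).* Apply Lemma 2 with $Z=\{0\}$. Then $B(p,\zeta)=B_0$, which lies in $G$ by Lemma 3. It is safe by (1). ∎

*Proof of Theorem 1(b).* The second implication holds because mixtures are safe. If $\tau>\psi(1)$, then $\|c\|+\rho=\psi(1)<\tau$, so the first also holds.

In the remaining cases, $\eta=\eta(\tau)$ satisfies $\psi(\eta)\ge\tau$. If $\eta>0$, then $c\ne0$, since otherwise $\psi(1)\le\rho=\tau$. Choose a unit vector $e\in H$ with $c=\|c\|e$. We claim that, for unit $x\in H$,
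$$x^\top e\ge\eta\quad\Longrightarrow\quad\max_{\alpha\in G}x^\top\alpha\ge\psi(\eta).\tag{6}$$

Apply Lemma 2 with $Z=B(0,\eta)$. Necessarily $g=\eta e$. Writing $\eta=\cos\omega$ with $\omega\in[0,\pi/2]$, we get
$$p=(\|c\|+\rho\cos\omega)e,\qquad\zeta=\rho\sin\omega .$$
Write $(\|p\|,\zeta)=(s\cos\varphi,s\sin\varphi)$ in polar coordinates. Then $s>0$, $0\le\varphi\le\omega$, and
$$s\cos(\omega-\varphi)=\|p\|\cos\omega+\zeta\sin\omega=\eta\|c\|+\rho=\psi(\eta).$$

Consider the spherical cap of all $\alpha\in H$ with $\|\alpha\|=s$ and angle at most $\varphi$ from $e$. On this cap $\alpha^\top p\ge\|p\|^2$, so $\|\alpha-p\|^2\le s^2-\|p\|^2=\zeta^2$. By Lemma 3, the cap lies in $G$.

If $x^\top e\ge\eta$, the angle between $x$ and $e$ is at most $\omega$. The cap then contains a point at angle at most $\omega-\varphi$ from $x$. Its inner product with $x$ is at least $s\cos(\omega-\varphi)$, which proves (6).

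If $\tau\le\psi(0)$, then $\eta=0$ and (6) applies to $x$ or to $-x$. The premise of the first implication is then never satisfied.

Otherwise $\tau=\eta\|c\|+\rho$ with $c\ne0$. In this case $|x^\top c|+\rho\ge\tau$ implies $|x^\top e|\ge\eta$, and (6) gives $\max_{\alpha\in G}|x^\top\alpha|\ge\tau$. This is the contrapositive of the first implication. ∎

## Note S2: Proofs of Theorems 2 and 3

For any ball and any sign $\varsigma$,
$$\max_{T\subseteq S,\,|T|=j}\ \max_{\alpha\in B(c,\rho)}\varsigma\mathbf 1_T^\top\alpha=\operatorname{top}_j(\varsigma c;S)+\rho\sigma_j .\tag{7}$$
Both terms on the right are concave in $j$.

*Proof of Theorem 2.* Fix $\varsigma$. Call a size $j$ *certified* if $\varsigma\mathbf 1_T^\top\alpha^*<\lambda$ for every $T\subseteq S$ of that size. We show that every size outside the current search interval is certified.

At a probe $m$, let $f(j)$ be the value (7) for the $m$-th ball, and suppose $f(m)<\lambda$. If $m<|S|$ and $f(m+1)>f(m)$, concavity gives $f(j)\le f(m)$ for all $j\le m$. Otherwise it gives $f(j)\le f(m)$ for all $j\ge m$. Since the ball is safe, the discarded sizes are certified.

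The algorithm prunes only after certifying every size for both signs, so pruning is safe. There are $O(\log(|S|+1))$ probes, and each takes $O(|S|)$ operations by linear-time selection.

If the algorithm keeps the node, then $f(m)\ge\lambda$ at some probe. Here $m<n$, since $f(n)=0$. Thus some $T\subseteq S$ of size $m$ has $|\mathbf 1_T^\top c^{(m)}|+\rho^{(m)}\sigma_m\ge\lambda$. Theorem 1, applied to $x=\Pi\mathbf 1_T/\sigma_m$, gives $V_G(S)\ge\lambda$. ∎

*Proof of Theorem 3.* Every mixture contains $R$, so (7) gives $V_R(S)\le W(S)$. Taking $t$ to be the $l$-th vertex gives $W(S)\le V_{B(c_l,\rho_l)}(S)$.

For the other bounds, fix a sign and a size $m$, and let $w$ be the corresponding inner minimum in $W(S)$. The size $m=n$ contributes zero, so assume $m<n$ and put $\sigma=\sigma_m$.

*Comparison with $G$.* Take any $\tau>V_G(S)/\sigma$ other than $\psi(1)$. Under dual scaling, Theorem 1 and (7) give $w<\tau\sigma$. Letting $\tau$ decrease yields $w\le V_G(S)$.

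*Comparison with $R$.* By symmetry take $\varsigma=1$. Let $Q$ be the set of $z\in[0,1]^n$ that vanish outside $S$ and have sum $m$. Its vertices are the indicators of the $m$-subsets of $S$. With $v(z)=\sum_iz_i(1-z_i)$, we have
$$\|\Pi z\|^2=\sigma^2-v(z).$$
Hence Lemma 2 applies to $Z=\Pi Q/\sigma$. It gives a mixture $B(c,\rho)$ and $z\in Q$ such that $w=z^\top c+\rho\sigma$ and (3) holds with $g=\Pi z/\sigma$.

These conditions depend on $z$ only through the numbers $z^\top c_l$. As in Shapley–Folkman arguments (see Udell and Boyd, 2014), replace $z$ by a vertex of the section of $Q$ on which those numbers are fixed. The equality constraints have rank at most $q+1$ on the coordinates in $S$. At most $q+1$ coordinates are therefore fractional, and $v=v(z)\le(q+1)/4$.

By (4), $p\in R$, so $z^\top p\le V_R(S)$. Averaging (4) and using (1) gives $\zeta\le\rho(t')$ for every $t'$, so $\zeta\le\psi(0)$. Finally, $\zeta=\rho\sqrt v/\sigma$, and therefore
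$$w=z^\top p+\frac{\rho v}{\sigma}=z^\top p+\zeta\sqrt v\le V_R(S)+\tfrac12\sqrt{q+1}\,\psi(0).$$

*Computation.* Both (2) and $w/\sigma$ have the form $\min_t\{h_Z(c(t))+\rho(t)\}$ with $Z\subseteq B(0,1)$. For $\mu\ge0$, put $M=\sum_l\mu_l$, $t=\mu/M$ and
$$F(\mu)=h_Z(c(t))+M\rho(t)^2+\frac1{4M}.$$
Expanding gives
$$F(\mu)=\max_{g\in Z}\frac{\|\sum_l\mu_lc_l+g/2\|^2+(1-\|g\|^2)/4}{M}+\sum_l\mu_l(\rho_l^2-\|c_l\|^2),$$
so $F$ is convex for $M>0$.

Take a rational $\bar\rho\ge\max\{2\varepsilon,\rho_1,\dots,\rho_N\}$, and restrict $M$ to $[1/(2\bar\rho),1/(2\varepsilon)]$. On this interval the minimum of $M\rho(t)^2+1/(4M)$ lies between $\rho(t)$ and $\rho(t)+\varepsilon$.

On the resulting polytope, $F$ has a Lipschitz constant of polynomial bit length. For $Z=\pm\Pi Q/\sigma$, its values and subgradients are obtained by sorting. The ellipsoid method (Grötschel et al., 1988) therefore minimizes it to accuracy $\varepsilon$ in polynomial time. Repeating this for both signs and all sizes, with $\varepsilon$ replaced by $\varepsilon/(4n)$ and the result rounded upward, proves the claim. ∎

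## Note S3: Proof of Theorem 4

Here $\gamma=1$ and $\alpha_k=a_k$. The region is
$$C=B(a_1,\sqrt\nu\,r_1)\cap B(a_2,\sqrt\nu\,r_2),$$
with $\nu=1$ for $G$ and $\nu=1/2$ for $R$. Fix either value.

*The source problem.* Given positive integers $w_0,\dots,w_\ell$, it is NP-hard to decide whether a subset of $w_1,\dots,w_\ell$ sums to $w_0$ (Garey and Johnson, 1979). Put $M=20\sum_{i=0}^\ell w_i$ and
$$z_0=-(M+w_0),\qquad z_i=M+w_i\ \ (1\le i\le\ell),\qquad z_i=-M\ \ (\ell<i<2\ell).$$
A zero-sum subset of the $z_i$ must have equally many positive and negative terms. Hence the answer is yes exactly when some zero-sum subset contains index $0$.

Define
$$\Delta=\frac1{20\ell},\quad h=\frac{\Delta}{2M},\quad d_i=h|z_i|,\quad u_i=\frac{d_i-\Delta/2}{1+\Delta},\quad t_0=\frac12+2\nu\frac{\sum_id_iu_i}{\sum_id_i^2}.$$
Then $d_i\le\Delta$, $0\le u_i\le d_i/20$ and $t_0\in[1/2,3/5]$. Also,
$$(1+\Delta)(1+2u_i)=1+2d_i .\tag{8}$$

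*The dataset.* For each $i\in\{0,\dots,2\ell-1\}$, create two blocks of two instances. Give the first block the sign of $z_i$ and the second the opposite sign. Each block has a private item, contained in both of its instances. Call the first instance of the first block "instance $i$".

Add $8\ell$ padding instances, so that $n=16\ell$. An item $*$ occurs in the padding and in instances $0,\dots,2\ell-1$. Let $S$ be its support. The support of every nonempty itemset is either a block or a subset of $S$.

On the item of a block with index $i$ and sign $\varsigma$, let $\beta^{(1)}=\varsigma u_i$ and $\beta^{(2)}=\varsigma(u_i+d_i)$. All other coefficients and both intercepts are zero. Put $\delta=X(\beta^{(2)}-\beta^{(1)})$. Then $\delta$ equals $hz_i$ at instance $i$, and $\|\delta\|^2=4\sum_id_i^2$.

Let $\xi>0$ be a rational number to be chosen. Define $c$ to be $\xi$ at instance $0$, and zero on the padding and on the first instance of every other block. Choose its remaining entries so that each block sums to $\varsigma(1+2t_0d_i)$. Opposite blocks cancel, so $c,\delta\in H$. Set
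$$a_1=c+(1-t_0)\delta,\qquad a_2=c-t_0\delta,\qquad y=a_1+X\beta^{(1)}=a_2+X\beta^{(2)} .$$

*Choice of $\xi$.* Define $\varrho\ge0$ by
$$\varrho^2=4\nu\sum_i(d_i+u_i)^2-t_0^2\|\delta\|^2=4\nu\sum_i(d_i-u_i)^2-(1-t_0)^2\|\delta\|^2 .\tag{9}$$
The two expressions agree by the choice of $t_0$. The first is at least $(\frac12-\frac9{25})\|\delta\|^2$, and the second is at most $\|\delta\|^2$. Thus $\|\delta\|/3\le\varrho\le\|\delta\|$.

Put $\sigma=\sigma_{n/2}=2\sqrt\ell=\max_m\sigma_m$. From $d_i\le\Delta$ and the Cauchy–Schwarz inequality,
$$\sigma\|\delta\|\le\tfrac13,\qquad\sigma\varrho\ge\tfrac9{10}\sum_id_i .$$
Since $\varrho$ does not depend on $\xi$, we can find in polynomial time a rational $\xi$ with
$$1+h^2/8\le\xi+\sigma\varrho\le1+3h^2/8 .$$

*Optimality and radii of the references.* For $T\subseteq S$ and $k=1,2$,
$$|\mathbf 1_T^\top a_k|\le\xi+\tfrac35\sum_id_i\le1+h^2-\tfrac3{10}\sum_id_i<1 .$$
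The block sums of $a_1$ and $a_2$ are $\varsigma(1+2d_i)$ and $\varsigma$, respectively. By (8), all optimality conditions hold for $\beta^{(1)}$ at $(1+\Delta,2)$ and for $\beta^{(2)}$ at $(1,0)$.

At $(\lambda,\kappa)=(1,2)$, a pattern with coefficient $b$ and residual sum $e$ contributes $|b|+b^2+(|e|-1)_+^2/4-be$ to the duality gap. Summing gives
$$r_1^2=4\sum_i(d_i-u_i)^2,\qquad r_2^2=4\sum_i(d_i+u_i)^2 .$$
By (9), $C$ contains $c+v$ whenever $v\in H$, $v\perp\delta$ and $\|v\|\le\varrho$. By (1), it lies in
$$B\bigl(c+s\delta,\ \sqrt{\varrho^2+s^2\|\delta\|^2}\bigr)\qquad\text{for every }|s|\le2/5.\tag{10}$$

*Yes instances.* Pad a zero-sum subset containing index $0$ to a set $T\subseteq S$ of size $n/2$. Then $\Pi\mathbf 1_T$ has norm $\sigma$ and is orthogonal to $\delta$. Hence
$$V_C(S)\ge\xi+\sigma\varrho\ge1+h^2/8 .$$

*No instances.* Let $T\subseteq S$ and $\alpha\in C$. If $T$ omits instance $0$, then (10) with $s=0$ gives $|\mathbf 1_T^\top\alpha|\le\sigma\varrho\le1/3$.

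Otherwise $|\mathbf 1_T^\top\delta|\ge h$. For either sign $\varsigma$, choose $s=\pm h$ with $\varsigma s\mathbf 1_T^\top\delta\le-h^2$. Then (10) gives
$$\varsigma\mathbf 1_T^\top\alpha\le\xi-h^2+\sigma\varrho+\frac{\sigma h^2\|\delta\|^2}{2\varrho}\le\xi+\sigma\varrho-\frac{h^2}2\le1-\frac{h^2}8 .$$
Thus $V_C(S)\le1-h^2/8$. All data are rational and computable in polynomial time. ∎

## Note S4: Proof of Proposition 5

Take squared loss, $\lambda=1$, $\kappa=0$ and $N=K$. The instances are as follows:

- $K$ pairs $(k^+,k^-)$, in which each instance has one private item and the responses are $+1$ and $-1$;
- a set $S$ of $s$ instances with response zero, where $i\in S$ contains the item $*$ and the items $v_j$ for $j\in S\setminus\{i\}$;
- $s$ instances with no items and response zero.

Put $u_k=\mathbf 1_{\{k^+\}}-\mathbf 1_{\{k^-\}}$, so that $y=\sum_ku_k$, and let $b=\sqrt{K/(2s)}$. Reference $k$ has coefficients $\pm b$ on the items of $k^\pm$, with all other coefficients and the intercept zero. Its residual $\alpha_k=a_k=y-bu_k$ is feasible. The gap between any primal reference and any dual reference is $2b^2$.

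For mixtures we obtain
$$\rho(t)^2=2b^2\|t\|^2,\qquad\|c(t)\|^2=2\sum_k(1-bt_k)^2 .$$
Uniform weights uniquely minimize both. Every $B_\eta$ thus has radius $1/\sqrt s$ and a center that vanishes on $S$. Since $\sigma_m<\sqrt s$ for $m\le s$, Algorithm 1 prunes every node whose support lies in $S$. The private items are leaves, so only the root and its $2K+s+1$ children are visited.

Now let $U=\operatorname{span}\{u_1,\dots,u_K\}$. Each competing region contains a set
$$\{p+v:\ v\in H\cap U^\perp,\ \|v\|\le b/\sqrt2\}\qquad\text{with }p\in U .$$
For $G$, take $p=y$. For a RYU ball, take its center, since its squared radius is at least $b^2$. For a dome with dual point $a_l$, take $p=(y+a_l)/2$.

If $T\subseteq S$ and $|T|\ge s/2$, then $\Pi\mathbf 1_T\perp U$ and $\sigma_{|T|}^2\ge3s/8$. The screening score of $T$ in every competing region is therefore at least $\sqrt{3K/32}>1$.

The pattern $\{*\}\cup\{v_j:j\in J\}$ has support $S\setminus J$. There are at least $2^{s-1}$ choices with $|J|\le s/2$, and neither these patterns nor their ancestors are pruned. ∎

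## Note S5: Algorithm

**Algorithm 1. Pruning with merged references**

*Input:* a support $S$, the parameter $\lambda$, and safe balls $B(c^{(m)},\rho^{(m)})$ for $m\in[|S|]$.

1. For each $\varsigma\in\{+1,-1\}$, set $(\mathrm{lo},\mathrm{hi})=(1,|S|)$ and repeat the following while $\mathrm{lo}\le\mathrm{hi}$.
   1. Set $m=\lfloor(\mathrm{lo}+\mathrm{hi})/2\rfloor$, and write $f(j)=\operatorname{top}_j(\varsigma c^{(m)};S)+\rho^{(m)}\sigma_j$.
   2. If $f(m)\ge\lambda$, return **keep**.
   3. If $m<|S|$ and $f(m+1)>f(m)$, set $\mathrm{lo}=m+1$. Otherwise set $\mathrm{hi}=m-1$.
2. Return **prune**.
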